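\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Closed-Form Integrals of Motion for Discrete-Time\\
Problems with Decaying Algebraic Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integrals of motion of discrete time problems, of any order,
whose Lagrangian is a quadratic control effort minus a potential. The force
is assumed to be algebraic and to decay faster than $1/|x|$; the step size
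is fixed and arbitrary. We prove that every differentially algebraic
integral, in particular every elementary or Liouvillian one, is unchanged by
impulses in the direction of the force. For the $N$-body problem this gives
a discrete analog of Bruns' theorem, valid in this transcendental class:
every such integral is a function of the center of mass and of the total
linear and angular momenta. For first-order problems of this class with at
most three degrees of freedom, all algebraic integrals are functions of
Noether integrals. With sixteen degrees of freedom this is false: a smooth
rational potential with no infinitesimal Euclidean symmetry has a quartic
integral.
\end{abstract}

\vspace*{0.5cm}

\noindent \textbf{Keywords:} discrete time optimal control, discrete time
mechanics, converse of Noether's theorem, Bruns' theorem, differentially
algebraic functions, St\"ormer--Verlet method, Clifford systems.

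%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Symmetries of a discrete time variational problem produce integrals of
motion. This is known for the discrete calculus of variations \cite{Logan},
and Torres \cite{Torres} proved it for discrete time optimal control, with
transformations that may depend on the control and need only preserve the
problem to first order and up to a gauge term. The integrals so obtained are
momenta. The method gives no energy, and this is left as a problem in
\cite[Remark~3.3]{Torres}. Behind it lies a more general question: what are
\emph{all} the integrals of a given discrete problem that can be written in
closed form, and does Noether's theorem miss any?

Several partial answers are available. Conservation laws of discrete
Euler--Lagrange equations correspond to generalized variational symmetries
\cite{GH}, but the latter are as hard to list as the former. There are
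obstructions to the exact conservation of the continuous Hamiltonian by a
symplectic scheme \cite{GM,Tupper}; they leave open the conservation of some
other function. A modified energy always exists as a formal series in the
step size \cite[Ch.~IX]{HLW}. For the special forces of McMillan
\cite{McMillan} and Suris \cite{Suris} there is an exact energy integral,
and for some integrable schemes the modified energy has been found in closed
form \cite{ANN}. Difference Galois theory gives obstructions to complete
integrability by rational functions \cite{CR}. In continuous time, the model
for a full answer is the theorem of Bruns \cite{Bruns,JT}, by which the
algebraic integrals of the Newtonian $N$-body problem are functions of the
classical ones; see \cite{MPC} for recent non-integrability results. These
theorems concern the flow, and do not apply to a discretization with a fixed
step. We know of no discrete counterpart of Bruns' theorem.

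Here we treat problems of any order and dimension, with a quadratic cost on
the control, whose force is algebraic and decays faster than $1/|x|$.
Gravitational, Coulomb and Lennard-Jones forces are included. By ``closed
form'' we mean differentially algebraic, a class much wider than that of
Bruns. One step of the dynamics consists of an impulse followed by free
motion. The main result (Theorem~\ref{th:main}) says that the effects of
these two parts on a closed-form integral cannot compensate each other: the
impulse alone must preserve it. The decay exponent is sharp. For first-order
problems in this class we draw the following conclusions. If the force is
not zero, there is no closed-form energy integral
(Corollary~\ref{cor:energy}). For $N$ bodies with a connected interaction
graph, any masses and any step size, the closed-form integrals are
determined by the Galilean ones (Theorem~\ref{th:bruns}). With at most three
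degrees of freedom, Noether's theorem accounts for all algebraic integrals
(Theorem~\ref{th:three}). With sixteen it need not: it may give no integral
at all while a quartic one exists (Theorem~\ref{th:clifford}). We do not
treat growing forces, and we do not decide whether sixteen is the least such
dimension.

The proof of the main result combines three ideas of classical origin. An
expansion at infinity supplies a small parameter, so that one can argue
order by order as Bruns and Poincar\'e did. The resulting difference
equations are analyzed by following singularities along arithmetic
progressions, as in H\"older's theorem and in the theory of summation
\cite{Holder,Abramov,HS}. The passage from algebraic to differentially
algebraic integrals uses invariants on jet spaces, in the spirit of
Malgrange's Galois groupoid \cite{Malgrange}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete-Time Problems with Algebraic Forces}

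Let $m,n\ge1$, let $V$ be real analytic on a connected open subset of
$\RR^n$, and write $\Delta x(k)=x(k+1)-x(k)$. We denote by $(P)$ the problem
\begin{equation*}
\sum_k\Bigl(\tfrac12|u(k)|^2-V(x(k))\Bigr)\longrightarrow\textrm{extr}\,,
\qquad \Delta^m x(k)=u(k)\in\RR^n\,,
\end{equation*}
with fixed endpoints. Its extremals are normal and solve the discrete
Euler--Poisson equation \cite[\S5.2]{Torres}, which here reads
\begin{equation}
\label{eq:EP}
\Delta^{2m}x(k-m)=f(x(k))\,,\qquad f=(-1)^m\nabla V\,.
\end{equation}
We call $f$ the force.

\begin{remark}
A step size $h$ only replaces $V$ by $h^{2m}V$, and a constant positive
definite mass matrix is removed by a linear change of coordinates. Our
hypothesis on $V$ is insensitive to both operations. For $m=1$, equation
\eqref{eq:EP} is the St\"ormer--Verlet scheme.
\end{remark}

Put $\nu=2m-1$, and let $E$ be the space of polynomial curves
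$z:\CC\to\CC^n$ of degree at most $\nu$. The state of \eqref{eq:EP} at time
$k$ is the curve $z\in E$ with $z(j)=x(k+j)$ for $-m\le j\le m-1$. We write
$x=z(0)$. Let
\begin{equation*}
g(\tau)=\frac1{\nu!}\prod_{|j|<m}(\tau-j)\,,\qquad
(S^cz)(\tau)=z(\tau+c)\,,\qquad K(z)=z+f(x)\,g\,.
\end{equation*}
Equation \eqref{eq:EP} says that $x(k+m)=z(m)+f(x)$. Since $g(m)=1$, one
step of the dynamics is the map
\begin{equation*}
T=S^1\circ K\,.
\end{equation*}
The free motion $S^1$ and the impulse $K$ are the time-one maps of the
vector fields $D(z)=z'$ and $Y(z)=f(x)g$; note that $g(0)=0$. We also need
the impulse applied at time $\tau$ of the free motion,
\begin{equation}
\label{eq:Ytau}
Y_\tau(z)=S^{-\tau}Y(S^\tau z)=f(z(\tau))\,g(\,\cdot-\tau)\,,\qquad
Y_\tau=\sum_{l\ge0}\frac{\tau^l}{l!}\,(\operatorname{ad}D)^lY\,.
\end{equation}
For $m=1$ one has $z(\tau)=x+\tau y$ with $y=x(k)-x(k-1)$. Then $D$ and
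$Y_\tau$ are the Hamiltonian vector fields of $\frac12|y|^2$ and
$V(x+\tau y)$.

\begin{definition}
Let $u$ be an algebraic function of $x\in\CC^n$, with minimal polynomial
$u^e+c_1u^{e-1}+\dots+c_e$ over $\CC(x)$. Its \emph{degree} is
$\deg u=\max_l(\deg c_l)/l$, where the degree of a rational function is that
of its numerator minus that of its denominator, and $\deg0=-\infty$. A force
$f$ satisfies \emph{hypothesis} (H) if its components are algebraic
functions of degree less than $-1$.
\end{definition}

Thus (H) means that all branches of $f$ are $o(1/|x|)$ along generic rays.
It holds if $V$ is a linear combination of negative rational powers of
distances between particles, or from particles to fixed centers. It also
holds if the distances $r$ are softened to $\sqrt{r^2+a^2}$.

Let $\kappa\supseteq\CC$ be an algebraically closed field. An algebraic
function of one variable $t$ over $\kappa$ is called \emph{regular} at
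$\tau\in\kappa$ if all of its Puiseux expansions at $\tau$ are power series
in $t-\tau$. The functions regular at $\tau$ form a ring, and each algebraic
function is regular outside a finite set.

\begin{lemma}
\label{lem:alg}
Let $u$ and $v$ be algebraic functions of $x\in\CC^n$.
\begin{description}
\item[(a)] The expansions of $u(x/\eps)$ are Puiseux series
$\sum_ju_j(x)\eps^j$ with algebraic coefficients. The least exponent that
occurs in any of them is $-\deg u$, and $\deg u_j=-j$ if $u_j\neq0$.
Moreover $\deg(u+v)\le\max(\deg u,\deg v)$, $\deg uv\le\deg u+\deg v$, and
$\deg\partial u/\partial x_a\le\deg u-1$.
\item[(b)] There is a nonzero polynomial $\delta(x)$ with the following
property. Let $w\in\kappa[t]^n$ have degree $\nu$, and let its leading
coefficient not be a zero of the top homogeneous part of $\delta$. Then
$u(w(t))$ is regular wherever $\delta(w(t))\ne0$, and all its expansions at
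$t=\infty$ are $O(t^{\nu\deg u})$.
\item[(c)] An algebraic function of $t$ that is regular at every point of
$\kappa$ and tends to zero at infinity is zero.
\end{description}
\end{lemma}

\begin{proof}
(a) The coefficient $c_l(x/\eps)$ has order $-\deg c_l$ in $\eps$. Puiseux's
theorem and the Newton polygon give the expansions and their least exponent.
The derivation $x\cdot\partial_x+\eps\partial_\eps$ annihilates
$\CC(x/\eps)$, hence also the expansions. So $u_j$ and its conjugates are
homogeneous of degree $-j$, which gives $\deg u_j=-j$. The inequalities
follow by adding, multiplying and differentiating expansions.

(b) Take for $\delta$ the product of the denominators of the $c_l$ and the
numerator of the discriminant. Where $\delta(w(t))\neq0$, the specialized
polynomial has regular coefficients and simple roots. Its coefficient
$c_l(w(t))$ has degree at most $l\nu\deg u$ in $t$.

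(c) The function generates an extension of $\kappa(t)$ ramified at most over
$\infty$. By the Riemann--Hurwitz formula the extension is trivial. The
function is thus rational and has no finite pole, so it is a polynomial.
\end{proof}

We now determine what Noether's theorem gives when $m=1$. A \emph{Killing
symmetry} of $V$ is a vector field $Ax+b$, with $A$ skew, such that
$(Ax+b)\cdot\nabla V=0$. Its \emph{momentum} is $y\cdot(Ax+b)$.

\begin{proposition}
\label{prop:noether}
Let $m=1$ and assume {\rm(H)}. Up to additive constants, the integrals given
by \cite[Corollary~5.1]{Torres}, for smooth quasi-invariances valid for all
$k\in\ZZ$, have the form
\begin{equation*}
y\cdot(Ax+b)+b'\cdot(ky-x)\,,
\end{equation*}
where $Ax+b$ and the constant field $b'$ are Killing symmetries of $V$.
\end{proposition}

\begin{proof}
Let $\xi_k$ and $\phi_k$ be the derivatives of the transformation and of the
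gauge term with respect to a parameter. Quasi-invariance gives the identity
\begin{multline*}
(x'-x)\cdot\bigl(\xi_{k+1}(x',x'')-\xi_k(x,x')\bigr)
-\nabla V(x)\cdot\xi_k(x,x')\\
=\phi_{k+1}(x',x'')-\phi_k(x,x')\,,
\end{multline*}
and the integral is $y\cdot\xi_k-\phi_k$. The mixed derivative in $x,x''$
shows that the $\xi_k$ do not depend on their second argument. Then neither
do the $\phi_k$. The mixed derivative in $x,x'$ now gives $\xi_k=A_kx+b_k$
with $A_{k+1}=-A_k^{\top}$. Separating the variables, we find
\begin{gather*}
\phi_k=x\cdot A_kx+x\cdot(b_k-b_{k-1})+\text{constant}\,,\\
\nabla V\cdot\xi_k=2x\cdot A_kx-x\cdot\Delta^2b_{k-1}+\text{constant}\,.
\end{gather*}
In the last equation the left side has negative degree, so both sides
vanish. Hence $A_k=A$ is skew, $b_k=b+kb'$, and every $\xi_k$ is a Killing
symmetry. Substituting back shows that the constant in $\phi_k$ does not
depend on $k$.
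\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Integrals of Motion in Closed Form}

Formulas are often multivalued or valid only on part of the phase space, so
we use a local notion of integral. Real analytic integrals are covered by
complexification.

\begin{definition}
\label{def:int}
Let $f$ be holomorphic near $z_*(0)$, and let $U\subseteq E$ be a connected
open set containing $z_*$ and $T(z_*)$. A meromorphic function $F$ on $U$ is
an \emph{integral of motion} if $F\circ T=F$ near $z_*$. It is
\emph{differentially algebraic} if $F$ and all its partial derivatives
generate a field of finite transcendence degree over $\CC(z)$.
\end{definition}

Moving $z_*$ slightly, we may suppose that $F$ is holomorphic there.

\begin{remark}
Differentially algebraic functions include the algebraic, elementary,
elliptic and hypergeometric functions, and the Painlev\'e transcendents as
functions of their independent variable. The class is closed under algebraic
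operations, composition, inversion, and integration of closed forms.
\end{remark}

\begin{theorem}[Separation of Impulse and Free Motion]
\label{th:main}
Assume {\rm(H)}, and let $F$ be a differentially algebraic integral of
motion of $(P)$. Then, near $z_*$,
\begin{equation*}
Y_\tau F=0\quad\text{for all small }\tau\,.
\end{equation*}
If $F$ is algebraic, then also $DF=0$.
\end{theorem}

\begin{remark}
Conversely, a function annihilated by $D$ and $Y$ is constant along their
flows, and so is conserved by $T$. For algebraic functions, the functional
equation $F\circ T=F$ is thus reduced to the linear differential equations
$DF=YF=0$, which do not involve the step size.
\end{remark}

\begin{remark}
The degree $-1$ cannot be allowed in (H). For $m=1$ and the locally gradient
force $f=(-x_2,x_1,0)/(x_1^2+x_2^2)$, the function
$F=x_1y_2-x_2y_1-x_3/y_3$ is an integral with $YF=1$. Forces of degree $1$
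can have a polynomial energy integral: McMillan's equation
$x(k+1)+x(k-1)=2ax(k)/(1+x(k)^2)$ conserves $x^2x'^2+x^2+x'^2-2axx'$, where
$x'=x(k+1)$.
\end{remark}

The proof rests on two lemmas. The first does not require $f$ to be a
gradient, and this freedom is used in the second.

\begin{lemma}
\label{lem:key}
Let $f$ be any vector field satisfying {\rm(H)}, and let $F$ be an algebraic
integral of the corresponding map $T$. Then $DF=YF=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates adapted to the free motion.}
Let $\KK$ be an algebraic closure of $\CC(z)$ containing the algebraic germs
at $z_*$. Derivations of $\CC(z)$ extend uniquely to $\KK$. Write
$z(\tau)=\sum_lz_l\tau^l$, denote by $z_{l,1}$ the first component of $z_l$,
and put
\begin{equation*}
t=\frac{z_{\nu-1,1}}{\nu\,z_{\nu,1}}\,,\qquad w=S^{-t}z\,.
\end{equation*}
Then $t\circ S^c=t+c$, the coefficients of the curve $w$ are invariant under
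all $S^c$, and $x=w(t)$. Let $\kappa\subset\KK$ be the algebraic closure of
the field generated by these coefficients. It has transcendence degree
$\dim E-1$ over $\CC$. The field $\KK$ is an algebraic closure of
$\kappa(t)$, on which $D=d/dt$, with kernel $\kappa$. Fix an automorphism
$s$ of $\KK$ over $\kappa$ with $s(t)=t+1$. On $\CC(z)$ it is composition
with $S^1$.

Let $\partial_a$ be differentiation in the constant direction $g\,e_a\in E$,
so that $Y=\sum_af_a\partial_a$. Bracketing a constant vector field with $D$
differentiates the corresponding polynomial, up to sign. Hence
$(\operatorname{ad}D)^{\nu+1}\partial_a=0$, and
\begin{equation}
\label{eq:poly}
u\in\kappa\quad\Longrightarrow\quad
\partial_au\in\kappa[t]\ \text{ has degree at most }\nu\text{ in }t\,.
\end{equation}

We claim that, for a nonzero polynomial $\delta(x)$,
\begin{equation}
\label{eq:noncong}
\text{no two zeros of $\delta(w(t))$ in $\kappa$ differ by a nonzero integer.}
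\end{equation}
Indeed, let $\tau$ and $\tau+l$ be such zeros. The curve $w^*=S^\tau w$ lies
on the variety $\delta(z(0))=\delta(z(l))=0$. This variety has codimension
two in $E$, because $z\mapsto(z(0),z(l))$ is a linear surjection onto
$\CC^n\times\CC^n$. But $w=S^{-t(w^*)}w^*$, so the coefficients of $w^*$
generate a field of transcendence degree $\dim E-1$. This is a
contradiction.

\emph{Step 2: a cycle of expansions at infinity.}
Since $U$ is connected, composition with $T$ embeds the field $\CC(z,F)$ in
$\KK$. Extend this map to an embedding $\sigma:\KK\to\KK$. Thus
$\sigma(z)=T(z)$ and $\sigma(F)=F$.

Let $\Omega$ be the field of Puiseux series in $\eps$ over $\KK$; it is
algebraically closed. The operators $s$, $D$, $\partial_a$ act on it
coefficientwise. Call an embedding $\iota:\KK\to\Omega$ over $\CC$ an
\emph{expansion} if $\iota(z)=z/\eps$. By uniqueness of the extension of
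derivations,
\begin{equation}
\label{eq:intertwine}
\iota\circ D=D\circ\iota\,,\qquad \iota\circ Y=Y^\iota\circ\iota\,,
\qquad\text{where}\quad Y^\iota=\eps\sum_a\iota(f_a)\,\partial_a\,.
\end{equation}
By Lemma~\ref{lem:alg}(a), $\iota(f_a)=\sum_{j>1}f_{a,j}(x)\eps^j$, where
$f_{a,j}$ is algebraic in $x$, of degree $-j$ if it is not zero. The
derivation $Y^\iota$ raises the order in $\eps$, so
$\theta=\exp(Y^\iota)\circ s$ is an automorphism of $\Omega$. Since the
$\partial_a$ annihilate functions of $x$,
\begin{equation*}
\theta(z/\eps)=S^1\bigl(z/\eps+\iota(f)g\bigr)=\iota\sigma(z)\,.
\end{equation*}
Therefore $\iota'=\theta^{-1}\iota\sigma$ is again an expansion, and
$\theta(\iota'F)=\iota F$.

Start from any expansion and iterate $\iota\mapsto\iota'$. The series
$\iota F$ are all roots of one polynomial, so some value repeats. Keeping
the expansions between two occurrences of this value, we get expansions
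$\iota_i$, indexed by $i\in\ZZ/r\ZZ$, such that $F^i=\iota_iF$ and
$Y^i=Y^{\iota_i}$ satisfy
\begin{equation}
\label{eq:cycle}
s(F^{i+1})=\exp(-Y^i)\,F^i\,.
\end{equation}

\emph{Step 3: induction on the order.}
The exponents of all the $F^i$ and $\iota_i(f_a)$ lie in one set
$q^{-1}\ZZ$ and are bounded below. A subscript $\mu$ will denote the
coefficient of $\eps^\mu$. We prove by induction on $\mu\in q^{-1}\ZZ$ that,
for all $i$,
\begin{equation}
\label{eq:claim}
F^i_\mu\in\kappa\qquad\text{and}\qquad(Y^iF^i)_\mu=0\,.
\end{equation}
This is trivial for $\mu$ sufficiently negative. Suppose that it holds for
all exponents below $\mu$. Then $Y^iF^i$ has order at least $\mu$, and
$(Y^i)^lF^i$ has order greater than $\mu$ for $l\ge2$. So \eqref{eq:cycle}
gives
\begin{equation}
\label{eq:cohom}
s(F^{i+1}_\mu)-F^i_\mu=-J^i\,,\qquad
J^i=(Y^iF^i)_\mu=\sum_a\sum_{j>1}f^i_{a,j}(w(t))\,\partial_aF^i_{\mu-1-j}\,.
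\end{equation}
The sum is finite. By the induction hypothesis and \eqref{eq:poly}, the last
factor in each term is a polynomial in $t$ of degree at most $\nu$. The
leading coefficient of $w$ is $z_\nu$, whose components are algebraically
independent. Lemma~\ref{lem:alg}(b) therefore applies to each $f^i_{a,j}$ in
the sum; let $\delta$ be the product of the polynomials it provides. All
$J^i$ are regular where $\delta(w(t))\neq0$. Each term is
$O(t^{\nu(1-j)})$ with $j>1$, so $J^i$ tends to zero at infinity.

Let $\Sigma\subset\kappa$ be the finite set of points where at least one
$F^i_\mu$ is not regular. A function $s(u)$ is regular at $\tau$ exactly
when $u$ is regular at $\tau+1$. Hence \eqref{eq:cohom} shows that
\begin{equation*}
\tau\in\Sigma\iff\tau+1\in\Sigma\qquad\text{whenever }\delta(w(\tau))\ne0\,.
\end{equation*}
Let $\tau_0$ be a zero of $\delta(w(t))$. By \eqref{eq:noncong} it is the
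only zero in $\tau_0+\ZZ$. If $\tau_0$ were in $\Sigma$, so would be
$\tau_0-1,\tau_0-2,\dots$ If $\tau_0+1$ were in $\Sigma$, so would be
$\tau_0+2,\tau_0+3,\dots$ Both are impossible, and so \eqref{eq:cohom} shows
that $J^i$ is regular at $\tau_0$ as well. By Lemma~\ref{lem:alg}(c),
$J^i=0$.

It follows that $s^r(F^i_\mu)=F^i_\mu$. The coefficients of the minimal
polynomial of $F^i_\mu$ over $\kappa(t)$ are then periodic rational
functions, hence constants. Thus $F^i_\mu\in\kappa$, which completes the
induction.

By \eqref{eq:claim}, $DF^i=Y^iF^i=0$. As $\iota_i$ is injective,
\eqref{eq:intertwine} gives $DF=YF=0$.
\end{proof}

\begin{lemma}
\label{lem:finite}
Under the hypotheses of Theorem~\ref{th:main}, put
$Z_l=(\operatorname{ad}D)^lY$. The germs $Z_lF$ at $z_*$, $l\ge0$, span a
finite-dimensional vector space over $\CC$.
\end{lemma}

\begin{proof}
Let $\rho$ be the transcendence degree in Definition~\ref{def:int}. Suppose
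that $\rho+1$ of the germs $Z_lF$ are linearly independent. Choose $r$ so
large that their Taylor polynomials of order $r$ at $z_*$ are independent.

\emph{Step 1: jets of extremals obey an equation of the same kind.}
Let $R=\CC[\zeta]/(\zeta)^{r+1}$, where $\zeta$ is a system of linear
coordinates on $E$. An element $\gamma$ of $E\otimes R$ is a jet of a map
$E\to E$; let $\gamma^0$ be its constant term. For a function $u$
holomorphic near $\gamma^0$, let $u_R(\gamma)\in R$ be the jet of
$u\circ\gamma$. Maps and vector fields are prolonged componentwise. The
chain rule gives $(u\circ T)_R=u_R\circ T_R$ and $(Zu)_R=Z_Ru_R$; in
particular, prolongation preserves brackets.

The space $E\otimes R$ consists of the polynomial curves of degree at most
$\nu$ in $R^n$. On it, $T_R$, $D_R$ and $Y_R$ are the step map and the two
vector fields associated with the force
\begin{equation*}
f_R(x)=\sum_{|\alpha|\le r}\frac1{\alpha!}\,
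\partial^\alpha f(x^0)\,(x-x^0)^\alpha\,,\qquad x\in R^n\,.
\end{equation*}
By Lemma~\ref{lem:alg}(a), $\partial^\alpha f$ has degree less than
$-1-|\alpha|$. So $f_R$, viewed as a vector field on the complex vector
space $R^n$, satisfies (H).

Put $\gamma_*=z_*+\zeta$. Let $\mathcal M$ be the field of meromorphic
functions on the connected set $\{\gamma:\gamma^0\in U\}$. Let
$\mathcal A\subset\mathcal M$ be the subfield of algebraic functions, and
$\mathcal I\subset\mathcal A$ the subfield of those $c$ with $c\circ T_R=c$
near $\gamma_*$. By Lemma~\ref{lem:key}, every $(Z_l)_R$ annihilates
$\mathcal I$. The components of $F_R$ belong to $\mathcal M$ and are
integrals of $T_R$. They are polynomials in $\gamma$ and in derivatives of
$F$ at $\gamma^0$, so their transcendence degree over $\mathcal A$ is at
most $\rho$.

\emph{Step 2: the same bound holds over $\mathcal I$.}
It suffices to show that integrals in $\mathcal M$ which are linearly
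dependent over $\mathcal A$ are so over $\mathcal I$, and to apply this to
monomials in the components of $F_R$. Take a minimal relation
$u_0=\sum_{i\ge1}c_iu_i$ among integrals, with $c_i\in\mathcal A$. Composing
it with $T_R$ gives
\begin{equation*}
\sum_{i\ge1}(c_i\circ T_R-c_i)\,u_i=0
\end{equation*}
near $\gamma_*$, and the coefficients here are algebraic germs. The field
$\mathcal A$ is algebraically closed in $\mathcal M$, so an irreducible
polynomial over $\mathcal A$ stays irreducible over $\mathcal M$. By the
primitive element theorem, $\mathcal M$ is linearly disjoint over
$\mathcal A$ from the field of algebraic germs. The $u_i$, $i\ge1$, are
independent over $\mathcal A$ by minimality, hence also over the algebraic
germs. Therefore $c_i\in\mathcal I$.

\emph{Step 3: conclusion.}
Choose components $u_1,\dots,u_e$ of $F_R$, with $e\le\rho$, such that every
component $u$ is algebraic over $\mathcal I(u_1,\dots,u_e)$. Differentiating
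the minimal polynomial of $u$, we get
\begin{equation*}
(Z_l)_R\,u=\sum_{i=1}^ea_{u,i}\,(Z_l)_R\,u_i\,,
\end{equation*}
with $a_{u,i}\in\mathcal M$ independent of $l$. So, for generic $\gamma$
near $\gamma_*$, the vectors $(Z_lF)_R(\gamma)\in R$ span a space of
dimension at most $\rho$. By the choice of $r$, however, $\rho+1$ of them
are independent at $\gamma_*$, and hence at all nearby points. This
contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The last assertion is contained in Lemma~\ref{lem:key}. For the first, put
\begin{equation*}
\Gamma(\tau,z)=Y_\tau F(z)
=\sum_af_a(z(\tau))\;dF_z\bigl[g(\,\cdot-\tau)e_a\bigr]\,.
\end{equation*}
The last factor is a polynomial in $\tau$ of degree at most $\nu$. By
Lemma~\ref{lem:alg}(b) and (H), there is a nonzero polynomial $\delta$ such
that, for generic $z$, the germ $\Gamma(\cdot,z)$ defines an algebraic
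function which is regular where $\delta(z(\tau))\neq0$ and tends to zero at
infinity.

By \eqref{eq:Ytau} and Lemma~\ref{lem:finite}, the functions
$\Gamma(\tau,\cdot)$ lie in one finite-dimensional space. Choose generic
points $z^1,\dots,z^e$ near $z_*$ such that evaluation at them is an
isomorphism of this space onto $\CC^e$. With the dual basis $b_i$,
\begin{equation*}
\Gamma(\tau,z)=\sum_{i=1}^e\Gamma(\tau,z^i)\,b_i(z)\,.
\end{equation*}
Hence $\Gamma(\cdot,z)$ is regular outside a finite set that does not depend
on $z$. For generic $z$, this set contains no zero of $\delta(z(\tau))$.
Then $\Gamma(\cdot,z)$ is regular everywhere, and it vanishes by
Lemma~\ref{lem:alg}(c). By continuity it vanishes for all $z$ near $z_*$.
\end{proof}

\begin{corollary}
\label{cor:energy}
Assume {\rm(H)} and $f\not\equiv0$, and let $F$ be a differentially
algebraic integral of motion. If $m=1$, the matrix
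$\partial^2F/\partial y^2$ is everywhere singular. If $n=1$ and $m$ is
arbitrary, $F$ is constant.
\end{corollary}

\begin{proof}
For $m=1$, differentiate $f(x)\cdot\partial F/\partial y=0$ with respect to
$y$. For $n=1$, the differential $dF$ annihilates the translates
$g(\,\cdot-\tau)$, and these span $E$. Both conclusions extend from a
neighborhood of $z_*$ to $U$ by analyticity.
\end{proof}

The Hessian in $y$ of the energy $\frac12|y|^2+V(x)$ is the identity. So, in
this class of problems, no integral in closed form is $C^2$-close to the
energy, even locally and even for a single exceptional step size.

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example}

From now on $m=1$. By Theorem~\ref{th:main}, an algebraic integral Poisson
commutes with the kinetic energy and with the potential separately. The
momenta of Killing symmetries have this property, and one might expect them
to generate all functions that have it. The following example shows that
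they do not.

We use a standard consequence of Rosenlicht's theorem \cite{PV}:
\begin{itemize}
\item[(R)] if a connected complex algebraic group without nontrivial
characters acts linearly, then the maximal number of algebraically
independent polynomial invariants equals the codimension of a generic orbit.
\end{itemize}

Let $j\ge1$, $n=16^j$ and $p=8j+1$. The real Clifford algebra on $8j$
generators of square $+1$ is the algebra of real $n\times n$ matrices. Take
the generators and their product, and an inner product invariant under the
finite group they generate. This gives symmetric matrices $C_1,\dots,C_p$
that generate the full matrix algebra and satisfy
\begin{equation*}
C_a^2=I\,,\qquad C_aC_b=-C_bC_a\quad(a\neq b)\,.
\end{equation*}

\begin{theorem}[Integrals without Symmetry]
\label{th:clifford}
The smooth rational potential
\begin{equation*}
V(x)=\sum_{a=1}^p\frac1{1+|x+C_ax|^2}\,,\qquad x\in\RR^{16^j}\,,
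\end{equation*}
satisfies {\rm(H)} and has no nonzero Killing symmetry. Nevertheless, for
every step size, $(P)$ has the nonzero quartic integral of motion
\begin{multline*}
G=|x|^2|y|^2-(x\cdot y)^2
+\sum_a\Bigl((C_ax\cdot x)(C_ay\cdot y)-(C_ax\cdot y)^2\Bigr)\\
+\sum_{a<b}(C_ax\cdot C_by)^2\,.
\end{multline*}
It also has at least $2n-(4j+2)(8j+3)$ independent polynomial integrals.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:noether}, the discrete Noether theorem gives only
constants for this problem. Yet for $n=16$ there is an integral, and for
large $n=16^j$ there are $2n-O(\log^2n)$ of them.
\end{remark}

\begin{remark}
The algebra behind the example is classical. Such matrices were used in
\cite{FKM,Radeschi} to construct equidistant families of submanifolds that
are not the orbits of a group. For $n=16$, the potential is constant on the
fibers of the octonionic Hopf map, and $G$ is the quartic invariant of a
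half-spin representation in dimension twelve \cite{Igusa}. What we add is
the role of these invariants as integrals of a discrete problem.
\end{remark}

\begin{proof}
We have $\deg V\le-2$, so (H) holds. The denominators
$q_a=1+2(I+C_a)x\cdot x$ are irreducible and pairwise non-proportional. If
$\xi=Ax+b$ is a Killing symmetry, then
$\sum_a(\xi\cdot\nabla q_a)/q_a^2=0$. Thus $q_a^2$ divides
$\xi\cdot\nabla q_a$, which has degree at most two, and so
$(I+C_a)x\cdot(Ax+b)=0$ for all $a$. It follows that $A$ commutes with every
$C_a$; being scalar and skew, it is zero. It also follows that
$C_1b=C_2b=-b$, and then $b=0$ because $C_1$ and $C_2$ anticommute.

The vector $\nabla V(x)$ is a linear combination of $x$ and the $C_ax$. A
function is therefore an integral if it is invariant under the linear flows
\begin{equation}
\label{eq:flows}
(x,y)\mapsto(x+sy,y)\,,\qquad(x,y+sx)\,,\qquad(x,y+sC_cx)\,,
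\end{equation}
where $1\le c\le p$. Each summand of $G$ is either the Gram determinant of
$x,y$ for a symmetric form or the square of a skew form in $x,y$. So it is
invariant under the first two flows. For the third, put
$\alpha_a=C_ax\cdot x$, $\beta_a=C_ax\cdot y$, and
$\lambda_{ab}=C_ax\cdot C_by=-\lambda_{ba}$ for $a\ne b$. Products of two or
three distinct $C_a$ are skew, and $C_cC_aC_c=-C_a$ for $a\neq c$. The
derivatives of the three parts of $G$ along the third flow are therefore
\begin{gather*}
2|x|^2\beta_c-2(x\cdot y)\alpha_c\,,\\
2(x\cdot y)\alpha_c-2|x|^2\beta_c+2\sum_{a\ne c}\alpha_a\lambda_{ca}\,,\\
-2\sum_{a\ne c}\alpha_a\lambda_{ca}\,,
\end{gather*}
and their sum is zero. If $x,y$ are orthonormal vectors fixed by $C_1$, then
$G\ge2$. So $G\neq0$.

For the last claim, let $\mathcal J$ be the span of $I,C_1,\dots,C_p$, and
let $\mathcal J'$ be the span of $\mathcal J$ and the products $C_aC_b$. For
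$B,B'\in\mathcal J$ and $Q,Q'\in\mathcal J'$, the Clifford relations give
\begin{equation*}
BB',\ Q^{\top},\ [Q,Q']\in\mathcal J'\,,\qquad Q^{\top}B+BQ\in\mathcal J\,.
\end{equation*}
Hence the functions $Bx\cdot x+Qx\cdot y+B'y\cdot y$ form a Lie algebra
under the Poisson bracket. Its dimension is at most
$3(p+1)+\binom p2=(4j+2)(8j+3)$, and it contains the Hamiltonians of the
flows \eqref{eq:flows}. Over $\CC$ these flows are unipotent one-parameter
groups. The group they generate is connected and algebraic, and its Lie
algebra is generated by theirs \cite[\S\S2,\,7]{Borel}. Being generated by
unipotent elements, it has no nontrivial characters. Now apply (R).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discrete Mechanics}

We now show that Noether's theorem is complete in two basic situations of
mechanics.

%%%%%%%%%%%%%

\subsection{The $N$-Body Problem}

Consider $N\ge2$ particles $x_i\in\RR^d$, $d\ge1$, with masses $m_i>0$, a
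step size $h>0$, and the discrete Lagrangian
\begin{equation}
\label{eq:nbody}
\sum_i\frac{m_i}{2h}\,|\Delta x_i(k)|^2
-h\sum_{i<j}v_{ij}\bigl(|x_i(k)-x_j(k)|\bigr)\,.
\end{equation}
The \emph{interaction graph} joins $i$ and $j$ when $v_{ij}$ is not
constant. With $M=\sum_im_i$ and $y_i=x_i(k)-x_i(k-1)$, put
\begin{equation*}
X=\frac1M\sum_im_ix_i\,,\qquad P=\sum_im_iy_i\,,\qquad
L=\sum_im_i\,x_i\wedge y_i\,.
\end{equation*}
Noether's theorem gives the Galilean integrals $P$, $L$ and $MX-kP$.

\begin{theorem}[Discrete-Time Bruns Theorem]
\label{th:bruns}
Suppose that each derivative $v_{ij}'$ is an algebraic function of degree
less than $-1$, and that the interaction graph is connected. Then every
differentially algebraic integral of motion of \eqref{eq:nbody} is, near a
generic point of its domain, a function of $X$, $P$ and $L$. Every algebraic
integral is, near a generic point, a function of $P$, $X\wedge P$ and $L$.
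\end{theorem}

\begin{remark}
Since $MX(0)=MX(k)-kP$, the value of such an integral on an extremal is
determined by the Galilean integrals. The variable $X$ cannot be replaced by
$X\wedge P$ in the first assertion, as the integral $\sin(2\pi MX_1/P_1)$
shows.
\end{remark}

\begin{proof}
We use the coordinates $\tilde x_i=\sqrt{m_i}\,x_i$ and
$\tilde y_i=\sqrt{m_i}\,y_i$, in which the problem has the form $(P)$.
Scalar products are extended bilinearly to complex vectors. For an edge
$e=\{i,j\}$ write $h^2v_{ij}(r)=\psi_e(r^2)$. Then $\psi_e'$ is a nonzero
algebraic function of degree less than $-1$, and (H) holds. Put
$q_e(\tau)=|x_i-x_j+\tau(y_i-y_j)|^2$. For a differentially algebraic
integral $F$, Theorem~\ref{th:main} gives
\begin{equation}
\label{eq:edges}
\sum_e\psi_e'\bigl(q_e(\tau)\bigr)\,\{F,q_e(\tau)\}=0\,.
\end{equation}

Fix a generic state near $z_*$. The bracket $\{F,q_e(\tau)\}$ is a
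polynomial in $\tau$ of degree at most two. So each term of \eqref{eq:edges}
is algebraic in $\tau$ and tends to zero at infinity. It is regular unless
$q_e(\tau)$ is one of the finitely many singular points of $\psi_e'$. Level
sets of the squared lengths of two different edges meet in codimension two
in the configuration space, and a generic line misses finitely many such
intersections. Hence, at any $\tau$, all terms of \eqref{eq:edges} except
possibly one are regular. By \eqref{eq:edges}, that one is regular too.
Lemma~\ref{lem:alg}(c) shows that every term vanishes. Therefore
\begin{equation}
\label{eq:qe}
\{F,q_e(\tau)\}=0\qquad\text{for all edges }e\text{ and all }\tau\,,
\end{equation}
and by analyticity this holds throughout $U$.

Let $H\subset\CC^N$ be the orthogonal complement of $(\sqrt{m_i})_i$, and
let $W=H\oplus H$ carry its standard symplectic form $\omega$. For
$v=(a,b)\in W$ put $\ell_v=\sum_i(a_i\tilde x_i+b_i\tilde y_i)\in\CC^d$.
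Then
\begin{equation}
\label{eq:bracket}
\{\ell_v\cdot\ell_v,\ \ell_w\cdot\ell_w\}=4\,\omega(v,w)\;\ell_v\cdot\ell_w\,.
\end{equation}
Call a subspace of $W$ \emph{good} if $F$ commutes with $\ell_v\cdot\ell_w$
for all $v,w$ in it. Let $W_1$ and $W_2$ be good and not
$\omega$-orthogonal. Then $\omega(v,w)\neq0$ on a dense subset of
$W_1\times W_2$, so \eqref{eq:bracket} and the Jacobi identity show that
$W_1+W_2$ is good.

For an edge $e=\{i,j\}$, let $a_e\in H$ have entries $m_i^{-1/2}$ and
$-m_j^{-1/2}$ in places $i$ and $j$, and zeros elsewhere. Then
$q_e(\tau)=\ell_v\cdot\ell_v$ for $v=(a_e,\tau a_e)$. By \eqref{eq:qe}, the
plane $\CC a_e\oplus\CC a_e$ is good. If two different edges share the
vertex $i$, then $a_e\cdot a_{e'}=\pm1/m_i\neq0$, so their planes are not
$\omega$-orthogonal. Adding the edges of a spanning tree one at a time, each
adjacent to an earlier one, we find that $W$ is good.

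The phase space is the product of the space of $(X,P)$ and $d$ copies of
$W^*$. The functions $\ell_v\cdot\ell_w$ generate the diagonal action of the
symplectic group $\mathrm{Sp}(W)$ on these copies. By the first fundamental
theorem for this group \cite{Weyl}, its polynomial invariants are generated
by the pairwise symplectic products of the $d$ vectors. These products are
the components of $L_0=L-X\wedge P$. By (R), generic orbits are open in the
level sets of $(X,P,L_0)$. As $F$ is locally constant on the orbits, the
first assertion follows.

If $F$ is algebraic, then also $DF=0$. Since $DX=P/M$ and $DP=DL_0=0$, the
function $F$ depends on $X$ only through $X\wedge P$.
\end{proof}

%%%%%%%%%%%%%

\subsection{Problems with at Most Three Degrees of Freedom}

\begin{theorem}
\label{th:three}
Let $m=1$ and $n\le3$, and let $V$ be nonconstant and satisfy {\rm(H)}. Let
$F$ be a real algebraic integral of motion, with $z_*$ real. Then, in a
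neighborhood of any generic real point near $z_*$, $F$ is a function of the
momenta of the Killing symmetries of $V$.
\end{theorem}

\begin{proof}
The case $n=1$ is Corollary~\ref{cor:energy}. In general,
Theorem~\ref{th:main} shows that $F$ commutes with $|y|^2$ and with
$V_\tau=V(x+\tau y)$. Put $f_\tau=f(x+\tau y)$. Since
\begin{equation*}
\partial_\tau V_\tau=-y\cdot f_\tau\,,\qquad
\{V_\sigma,V_\tau\}=(\tau-\sigma)\,f_\sigma\cdot f_\tau\,,
\end{equation*}
the Hamiltonian vector field $Z=(\xi,\eta)$ of $F$ annihilates all scalar
products among the vectors $y$ and $f_\tau$.

Suppose first that these vectors span $\RR^n$ at a generic state. This
always happens if $n=2$. We work near such a state, at which moreover
$y\wedge f_0\neq0$. There is a unique skew matrix $A(z)$ such that
\begin{equation*}
\eta=Ay\,,\qquad Zf_\tau=Af_\tau\quad\text{for all small }\tau\,.
\end{equation*}
Indeed, define $A$ by these equations on a basis chosen among the vectors.
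It is skew, and for any other vector $v$ of the family, $Zv-Av$ is
orthogonal to the basis. Associate with $z=(x,y)$ the affine vector field
\begin{equation*}
\Xi_z(x')=\xi(z)+A(z)(x'-x)\,.
\end{equation*}

The field $Z$ commutes with $D$ and $Y$. So at $(x+sy,y)$ it equals
$(\xi+s\eta,\eta)$, and $A$ and $\Xi_z$ are unchanged. At $(x,y+sf_0)$ it
equals $(\xi,\eta+sAf_0)$, and the new matrix agrees with $A$ on $f_0$ and
on $y+sf_0$. For $n\le3$, a skew matrix is determined by its values on two
independent vectors, so $\Xi_z$ is again unchanged. Thus $\Xi_z$ is constant
along the local flows of $D$ and $Y$, and hence of every $Y_\tau$.

The $x$-components of $D$ and $Y_\tau$ are $y$ and $-\tau f_\tau$, and they
span $\RR^n$. The states $z'=(x',y')$ reached from $z$ by these flows
therefore have positions that fill an open set. At each of them
\begin{equation*}
\Xi_z(x')\cdot\nabla V(x')=\xi(z')\cdot\nabla V(x')=0\,.
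\end{equation*}
By analyticity, $\Xi_z$ is a Killing symmetry of $V$. The Hamiltonian vector
field of its momentum takes the value $(\xi,Ay)=Z(z)$ at $z$. So $dF$ lies
at each point in the span of the differentials of the momenta. The assertion
follows wherever that span has locally constant dimension.

It remains to consider the case where $n=3$ and
$\det\bigl(x'-x,f(x),f(x')\bigr)$ vanishes identically. The lines
$x+\RR f(x)$ are then pairwise coplanar. They do not lie in one plane, so
they all pass through one point, which we take as the origin, or they are
all parallel, say to the first axis. Thus $V$ is locally a function of
$q=|x|^2$ or of $q=x_1$. The integral $F$ commutes with the three
independent functions $q$, $|y|^2$ and $\{q,|y|^2\}$. So do three
independent momenta: the components of $x\wedge y$ in the first case, and
$y_2$, $y_3$, $x_2y_3-x_3y_2$ in the second. The phase space has dimension
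six, and therefore $F$ is a function of these momenta.
\end{proof}

\begin{remark}
For first-order problems satisfying (H), Theorems~\ref{th:clifford} and
\ref{th:three} place between $4$ and $16$ the least number of degrees of
freedom for which Noether's theorem misses an algebraic integral. We do not
know its value.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
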